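# Hardness of the minimum cost perfect matching problem with conflict pair constraints on an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching problem; Conflict pairs; Number of perfect matchings; Exponential time hypothesis; Extended formulation

## Abstract

The minimum cost perfect matching problem with conflict pair constraints (MCPMPC) is known to be NP-hard on disjoint 4-cycles, where k cycles encode the independent set problem on k nodes. We extend this encoding to every graph, bipartite or not. If G has n nodes and N ≥ 2 perfect matchings, then costs and conflicts on G can encode any independent set instance on Ω(log N / log log n) nodes. Under a non-uniform exponential time hypothesis, listing all perfect matchings is therefore optimal on every class of graphs, up to polynomial terms and a factor O(log log n) in the exponent. Without any hypothesis, the quadratic perfect matching polytope of G has extension complexity between N^{Ω(1/log log n)} and N.

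## 1. Introduction

A perfect matching of an undirected graph G is a set of edges covering each node exactly once. A cheapest one can be found in polynomial time. In the *minimum cost perfect matching problem with conflict pair constraints* (MCPMPC), we are also given pairs of edges that may not be used together.

Darmann et al. [1] proved that the MCPMPC is strongly NP-hard even when the conflict pairs are disjoint. Öncan, Zhang and Punnen [2] restricted G instead. Their Theorem 1 establishes NP-hardness on disjoint 4-cycles, using one cycle for each node of an independent set instance. Polynomially solvable cases appear in [2,3]. For matchings that need not be perfect, Le and Pfender [4] proved hardness of the rainbow version on very restricted graphs, and Agrawal et al. [5] studied parameterized complexity. In all these reductions the graph is built for the purpose.

In this paper G is prescribed, and only the costs and conflicts may be chosen. Questions of this type were studied for constraint satisfaction by Grohe [6] and Marx [7]. If G has n nodes and N perfect matchings, enumeration solves the MCPMPC in time N times a polynomial. We show that every G with N ≥ 2 encodes all independent set instances on Ω(log N / log log n) nodes. When N is exponential in the number of edges, as it is for disjoint 4-cycles, the bound improves to Ω(log N). No assumption on bipartiteness, degrees or cycle lengths is needed.

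We know of no earlier hardness result for the MCPMPC that applies to every graph. The standard general tool, the Sauer–Shelah lemma [8,9], gives only Ω(log N / log n) nodes. Under the non-uniform exponential time hypothesis stated in Section 3, that bound confines polynomially solvable classes to N ≤ n^{O(log n)}. Ours confines them to N ≤ n^{O(log log n)}, while N ≤ n^{O(1)} is sufficient.

The proof uses the theorem of Esperet et al. [10] on perfect matchings in cubic graphs. Applying it to a union of three matchings is an idea from the same paper, credited there to Seymour. Lemma 2 is in the spirit of the spanning paths of low crossing number of Chazelle and Welzl [11], and Lemma 4 borrows the fingerprint idea of the container method [12,13].

Section 2 states and proves the main theorem. Section 3 derives its consequences for algorithms and linear formulations, and Section 4 contains concluding remarks.

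## 2. Complexity on an arbitrary graph

Let G = (V,E) be a simple graph with n nodes and m edges. Let 𝓜 be its family of perfect matchings, and assume N = |𝓜| ≥ 2, so that n ≥ 4. Given costs c_e and a set P of pairs of distinct edges, the MCPMPC is

$$\min\Big\{\sum_{e\in M}c_e \;:\; M\in\mathcal M,\ \ |M\cap\{e,f\}|\le 1 \text{ for all } \{e,f\}\in P\Big\}.$$

Logarithms have base 2, and [k] = {1,…,k}.

A *switchboard of order k* is a sequence A_1,…,A_k of subsets of E such that, for every I ⊆ [k], some M ∈ 𝓜 satisfies

$$|M\cap A_i|=\begin{cases}1 & \text{if } i\in I,\\ 0 & \text{otherwise.}\end{cases}\tag{1}$$

Let s = s(G) be the largest order of a switchboard. Since some edge belongs to one perfect matching and not to another, s ≥ 1. Every subsequence of a switchboard is again a switchboard.

For k disjoint 4-cycles, taking one edge from each cycle gives s = k. In general the sets A_i may be large and may overlap, and this freedom matters. For example, join two nodes by 2^k internally disjoint paths of length three. Each edge lies in exactly one perfect matching or in all but one, so single edges give only order 1. Now number the paths in binary, and let A_i contain the first edges of the paths whose ith bit is 1. This gives order k.

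**Theorem 1.** *Let G be any graph with N ≥ 2 perfect matchings.*

*(1) For every graph H on k ≤ s nodes, there are costs in {−k,…,0} and a conflict set on G for which the MCPMPC is feasible and has optimal value −α(H), where α(H) is the independence number of H.*

*(2) The number s satisfies*

$$s\ \le\ \log N\ \le\ 210\,s\,\log\log\Big(4+\frac{\min\{m,N\}}{s}\Big).\tag{2}$$

*In particular,*

$$s\ \ge\ \frac{\log N}{420\log\log n}.\tag{3}$$

*Moreover, if N ≥ 2^{εm} for a fixed ε > 0, then s = Θ(log N).*

**Proof of part (1).** Let H have node set [k], and let A_1,…,A_k be a switchboard. Put L(e) = {i : e ∈ A_i}. Call e *active* if L(e) is nonempty and independent in H. Give an active edge the cost −|L(e)|, and give all other edges the cost 0. Two distinct active edges e and f are in conflict if L(e) and L(f) intersect or are joined by an edge of H.

In a feasible matching, the sets L(e) of the active edges are disjoint and their union is independent. The cost is minus the size of this union, so it is at least −α(H).

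Conversely, let I be a maximum independent set and let M satisfy (1). The nonempty sets L(e) with e ∈ M partition I. Hence M is feasible and has cost −α(H). □

For disjoint 4-cycles, part (1) recovers Theorem 1 of [2]. The rest of this section proves part (2).

### 2.1. Traces and triples of matchings

A family of sets *shatters* a set S if every subset of S is the intersection of S with a member of the family. We use two published results.

**Fact A** (Sauer [8], Shelah [9]). *Let 0 < y ≤ p be real numbers, and consider a ground set with at most p elements. A family of its subsets that shatters no set of more than y elements has at most (3p/y)^y members.*

In particular, the ground set has at most (3p/y)^y subsets of size at most y.

**Fact B** (Esperet et al. [10, Theorem 1]). *A cubic bridgeless loopless multigraph on τ nodes has at least 2^{τ/3656} perfect matchings.*

For R ⊆ E, call M ∩ R the *trace* of M on R. Let t(R) be the number of distinct traces of perfect matchings on R.

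**Lemma 1.**

*(1) If |R| ≤ as with a ≥ 1, then t(R) ≤ (3a)^s.*

*(2) The symmetric difference of two perfect matchings consists of at most s cycles.*

*(3) For any three perfect matchings, there are at most 10^5 s nodes at which they use three different edges.*

**Proof.** The singletons of an edge set shattered by 𝓜 form a switchboard, so (1) follows from Fact A. The cycles in (2) can be switched independently. Choosing one edge from each therefore gives a shattered set, which proves (2).

For (3), let τ > 0 be the number of such nodes and let U be the union of the three matchings. Colour each edge of U by the set of indices of the matchings containing it. At every node, the colours of the incident edges partition {1,2,3}.

Leave a node of degree three along its edge of colour {i}, and continue through nodes of degree two. The colours alternate between {i} and its complement. The walk thus reaches a node of degree three along an edge of colour {i}, after an odd number of edges. This node differs from the starting node, which has only one edge of that colour.

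Replace each such path by a single edge. This gives a loopless cubic multigraph K on τ nodes with a proper 3-edge-colouring. Every edge of K lies on a two-coloured cycle, so K is bridgeless.

Every perfect matching of K lifts to one of G. Take the odd-numbered edges of the paths it uses and the even-numbered edges of the other paths. On components of U with no node of degree three, use the first of the three matchings. The lifts have distinct traces on a set consisting of one end edge from each of the 3τ/2 paths.

With y = τ/s, either y < 1, or Fact B and part (1) give

$$y/3656\le \log(4.5\,y).$$

This inequality fails for all y ≥ 10^5. □

### 2.2. A sparse description of the traces

Fix a perfect matching M_0. Suppose that a set R ⊆ E∖M_0 is partitioned into ordered lists. For M ∈ 𝓜, define the set X(M) ⊆ R of *changes* as follows:

- The first edge of a list is a change if it belongs to M.
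- Any later edge is a change if exactly one of it and its predecessor belongs to M.

The next lemma chooses the lists so that every change is witnessed by an edge of M, and M contains few potential witnesses.

**Lemma 2.** *Let R ⊆ E∖M_0 and let r be a positive integer. There are a partition of R into ordered lists and sets D_f ⊆ E, for f ∈ R, such that every M ∈ 𝓜 has the following properties:*

- *(P1) If f ∈ X(M), then M ∩ D_f ≠ ∅.*
- *(P2) ∑_{f∈R} |M ∩ D_f| ≤ |R|/r + (10^5+1)rs.*

**Proof.** Initially all edges of R are unassigned. As long as some perfect matching M′ contains more than |R|/r unassigned edges, assign these edges to M′. There are at most r rounds.

Each edge f that remains unassigned forms a list by itself, with D_f = {f}. These edges satisfy (P1) and contribute at most |R|/r to the sum in (P2).

Consider the round with matching M′. Its assigned edges belong to M′∖M_0, so they lie on cycles of M_0 △ M′. On each cycle containing some of them, list them as f_1,…,f_l in the order of a traversal. Put D_{f_1} = {f_1}. For i ≥ 2, let T_i be the subpath of the cycle from the last node of f_{i−1} to the first node of f_i. Let D_{f_i} consist of the edges outside M_0 ∪ M′ that have an end on T_i.

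Property (P1) is immediate for f_1. Suppose that i ≥ 2 and M ∩ D_{f_i} = ∅. Then M covers every node of T_i by an edge of the cycle, so M alternates along f_{i−1}, T_i, f_i. The matching M′ also alternates there, and it contains both f_{i−1} and f_i. Hence M contains both or neither, and f_i ∉ X(M). This proves (P1).

By Lemma 1(2), the first edges of the lists of this round contribute at most s to (P2). Now consider a pair (f_i,e) with i ≥ 2 and e ∈ M ∩ D_{f_i}. At an end of e on T_i, the matchings M_0, M′ and M use three different edges. The paths T_i of one round are node-disjoint and M is a matching, so distinct pairs give distinct nodes. By Lemma 1(3), there are at most 10^5 s such pairs. Summing over the rounds proves (P2). □

### 2.3. Constructing a switchboard

Take lists and sets D_f as in Lemma 2, and let w be an upper bound on the sum in (P2), valid for all M. Let h ≥ 10 and j ≥ 1 be integers with 2j ≤ w, and put d = 2^h w.

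Define *rich* subsets of R by downward induction on their size:

- A set of j edges is rich if it is contained in X(M) for some M ∈ 𝓜.
- A set Z of fewer than j edges is rich if Z ∪ {f} is rich for at least d edges f ∈ R∖Z.

**Lemma 3.** *If the empty set is rich, then s > jh/10.*

**Proof.** Generate a sequence F = (f_1,…,f_j) by choosing each f_i uniformly among the new edges that keep the chosen set rich. Let p(F) be the probability of F. Given f_1,…,f_{i−1}, each value of f_i has probability at most 1/d.

For every F with p(F) > 0, fix a perfect matching M_F with {f_1,…,f_j} ⊆ X(M_F). Using (P1), also fix edges e_i ∈ M_F ∩ D_{f_i}, which depend on F.

A *token* is a pair (f,e) with f ∈ R and e ∈ D_f. A matching *holds* this token if it contains e. Every perfect matching holds at most w tokens. Among those held by M_F are the j distinct tokens (f_i,e_i).

Label the tokens independently at random. A token receives each label (i,b) ∈ [j] × {0,1}^h with probability 1/d. It stays unlabelled with the remaining probability 1 − j/w. For (i,l) ∈ [j] × [h], put

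$$A_{i,l}=\{e:\ \text{some token }(f,e)\text{ has a label }(i,b)\text{ with }b_l=1\}.$$

Call a matrix B ∈ {0,1}^{j×h} *realized* if some M ∈ 𝓜 satisfies |M ∩ A_{i,l}| = B_{i,l} for all i and l.

Fix B, with rows B_1,…,B_j. Let 𝓔_F be the event that (f_i,e_i) has label (i,B_i) for each i, and all other tokens held by M_F are unlabelled. On this event, M_F ∩ A_{i,l} equals {e_i} if B_{i,l} = 1 and is empty otherwise. Thus B is realized. Since 1 − x ≥ 4^{−x} for 0 ≤ x ≤ 1/2,

$$\Pr(\mathcal E_F)\ \ge\ d^{-j}(1-j/w)^{w}\ \ge\ d^{-j}4^{-j}.$$

Consequently the random variable

$$Y=d^{\,j}\sum_F p(F)\,\mathbf 1[\mathcal E_F]$$

has mean at least 4^{−j}.

For two sequences F and F′, let a(F,F′) be the number of indices i with f_i = f′_i. A label records its position i. Hence, if 𝓔_F and 𝓔_{F′} can occur together, any token labelled by both events has the same position in both sequences. The two events then prescribe labels on at least 2j − a(F,F′) distinct tokens. It follows that

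$$\mathbb E[Y^2]\ \le\ \sum_{F,F'}p(F)\,p(F')\,d^{\,a(F,F')}\ \le\ 2^j.$$

For the last inequality, fix F′ and reveal F one entry at a time. The ith entry contributes a factor d with conditional probability at most 1/d, and a factor 1 otherwise. The conditional mean of each factor is therefore at most 2.

By the Cauchy–Schwarz inequality, B is realized with probability at least

$$\Pr(Y>0)\ \ge\ \frac{(\mathbb E Y)^2}{\mathbb E[Y^2]}\ \ge\ 2^{-5j}.$$

Some labelling therefore realizes at least 2^{j(h−5)} ≥ 2^{jh/2} matrices. View these matrices as subsets of [j] × [h]. Since 30^{jh/10} < 2^{jh/2}, Fact A shows that they shatter a set of more than jh/10 positions. The sets A_{i,l} at these positions form a switchboard. □

### 2.4. Shrinking the edge set

**Lemma 4.** *Let h ≥ 10 be an integer, and let R ⊆ E∖M_0 satisfy |R| ≤ 2^{4h}s. Then there is Q ⊆ R with*

$$|Q|\le 2^{3h+18}s\qquad\text{and}\qquad t(R)\le 2^{50s}\,t(Q).$$

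**Proof.** Apply Lemma 2 with r = 2^{2h}. Since 10^5 + 2 < 2^{17}, we may take

$$w=2^{2h+17}s,\qquad d=2^{3h+17}s,\qquad j=\lceil 10s/h\rceil.$$

Here 1 ≤ j ≤ s, so 2j ≤ w. Also jh/10 ≥ s. By Lemma 3, the empty set is not rich.

For each M ∈ 𝓜, choose an inclusion-maximal set Z among the subsets of X(M) that have fewer than j edges and are not rich. Put

$$Q(Z)=Z\cup\{f\in R\setminus Z:\ Z\cup\{f\}\text{ is rich}\}.$$

Since Z is not rich, |Q(Z)| < j + d ≤ 2^{3h+18}s. If f ∈ X(M)∖Z, then Z ∪ {f} is rich, either because it has j edges or by the maximality of Z. Hence X(M) ⊆ Q(Z).

Among matchings with X(M) ⊆ Q(Z), the trace on Q(Z) determines the trace on R. To see this, read each list in order. Membership of an edge of Q(Z) in M is given. Any other edge is not a change. It is therefore absent from M if it begins its list, and otherwise it has the same status as its predecessor.

Thus t(R) ≤ ∑_Z t(Q(Z)), where the sum is over the sets Z that were chosen. Each has size at most j − 1 < 10s/h. By Fact A, their number is at most

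$$\Big(\frac{3h\,2^{4h}}{10}\Big)^{10s/h}\ \le\ \big(2^{5h}\big)^{10s/h}=2^{50s}.$$

Take for Q a set Q(Z) with the most traces. □

**Proof of Theorem 1(2).** Different sets I in (1) require different matchings, so s ≤ log N.

A perfect matching M is determined by M∖M_0, since the nodes left uncovered must be matched as in M_0. Hence any two distinct perfect matchings differ on an edge outside M_0. Start with the empty edge set. While two distinct matchings have the same trace, add an edge outside M_0 on which they differ. Each addition increases the number of traces. We obtain R_0 ⊆ E∖M_0 with

$$t(R_0)=N,\qquad |R_0|\le\min\{m,N\}.$$

Put x = log(4 + min{m,N}/s) ≥ 2 and h_0 = ⌈x/4⌉. Then |R_0| ≤ 2^{4h_0}s. While h_i ≥ 22, apply Lemma 4 to R_i and h_i. Call the resulting set R_{i+1}, and put h_{i+1} = ⌈(3h_i+18)/4⌉. This gives

$$|R_{i+1}|\le 2^{4h_{i+1}}s,\qquad h_{i+1}-21\le\tfrac34\,(h_i-21).$$

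The process therefore stops, say after q steps. If q ≥ 1, then

$$1\le h_{q-1}-21\le(3/4)^{q-1}(h_0-21)\le(3/4)^q\,x.$$

So q ≤ 2.41 log x in all cases.

At the end |R_q| ≤ 2^{84}s, and Lemma 1(1) gives t(R_q) ≤ 2^{86s}. Since log x ≥ 1,

$$\log N\ \le\ 50sq+86s\ \le\ 210\,s\log x.$$

This proves (2).

For n ≥ 4 we have 4 + m ≤ n² and log log(n²) ≤ 2 log log n, which gives (3). Finally, if log N ≥ εm, then (2) shows that y = m/s satisfies εy ≤ 210 log log(4+y). Thus y is bounded in terms of ε. Since log N ≤ m, we get s = Θ(log N). □

## 3. Lower bounds and polynomially solvable cases

The perfect matchings of G can be listed with polynomial delay, by branching on edges and discarding branches that have no perfect matching. Hence the MCPMPC can be solved in time N times a polynomial in the input length.

To compare this with Theorem 1, we use the following form of the exponential time hypothesis of Impagliazzo et al. [14]. It is non-uniform and is assumed at all large input sizes.

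**Hypothesis (H).** *There is δ > 0 such that, for all sufficiently large k, every Boolean circuit deciding whether a graph on k nodes has an independent set of a given size has at least 2^{δk} gates.*

Circuits have fan-in two. For a fixed graph G, consider the problem whose input is a conflict set, integer costs in [−m,0] and an integer threshold in [−m,0]. The question is whether some feasible matching has cost at most the threshold. Let C(G) be the size of a smallest circuit for this problem. This measure allows unlimited preprocessing of G.

**Corollary 1.** *Assume (H).*

*(1) There are constants γ, b > 0 such that every graph G with N ≥ 2 satisfies*

$$N^{\gamma/\log\log n}-n^{b}\ \le\ C(G)\ \le\ N\,n^{b}.$$

*(2) Let 𝒢 be any class of graphs. The MCPMPC on 𝒢 is polynomially solvable if N ≤ n^{O(1)} on 𝒢, and only if N ≤ n^{O(log log n)} on 𝒢.*

**Proof.** The upper bound in (1) comes from testing all N matchings.

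For the lower bound, fix a switchboard of order s. Since s ≤ log N ≤ m, the costs in Theorem 1(1) lie in [−m,0]. With the switchboard fixed, n^{O(1)} gates compute the costs and conflicts from the adjacency matrix of H. The independent set problem on s nodes thus has a circuit of size C(G) + n^{O(1)}. By (H),

$$C(G)+n^b\ge 2^{\delta s},$$

where b is chosen large enough to cover also the finitely many small values of s. Now (3) gives the claim with γ = δ/420.

In (2), sufficiency follows from enumeration and does not need (H). A polynomial algorithm gives C(G) ≤ n^{O(1)} on 𝒢. Part (1) then gives log N = O(log n · log log n). □

The MCPMPC is also formulated in [2] as a quadratic perfect matching problem. Linearizing that formulation leads to the polytope

$$\mathrm{QP}(G)=\operatorname{conv}\{xx^{\mathsf T}:\ x\text{ is the incidence vector of some }M\in\mathcal M\}.$$

Its *extension complexity* xc(QP(G)) is the least number of facets of a polyhedron that maps affinely onto it.

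Kaibel and Weltge [15, Theorem 1] proved that the correlation polytope CORR(k) = conv{zz^T : z ∈ {0,1}^k} has extension complexity at least 1.5^k. Following Fiorini et al. [16], we transfer this bound through a face and a projection. No complexity assumption is needed.

**Corollary 2.** *Every graph G with N ≥ 2 satisfies*

$$N^{1/(720\log\log n)}\ \le\ \operatorname{xc}(\mathrm{QP}(G))\ \le\ N.$$

**Proof.** The polytope is an affine image of a simplex with N vertices, which gives the upper bound.

Let A_1,…,A_s be a switchboard, and write y_{ef} for the coordinates of QP(G). These coordinates are nonnegative. Hence setting y_{ef} = 0 for all distinct e and f that lie in a common A_i defines a face. Its vertices correspond to the matchings that meet each A_i at most once. The linear map

$$y\ \longmapsto\ \Big(\sum_{e\in A_i}\sum_{f\in A_l}y_{ef}\Big)_{i,l\in[s]}$$

sends such a vertex to zz^T, where z_i = |M ∩ A_i|. By (1), every z ∈ {0,1}^s occurs. The image of the face is therefore CORR(s).

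Taking faces and affine images does not increase extension complexity, so xc(QP(G)) ≥ 1.5^s. The result follows from (3) and 420/log 1.5 < 720. □

## 4. Concluding remarks

The encoding of independent sets on disjoint 4-cycles extends to every graph with at least two perfect matchings. The number of perfect matchings determines the largest order of a switchboard within a factor O(log log n).

We have not removed this factor in general, and we do not know whether s(G) = Θ(log N) for all graphs. Under (H), that would show that the MCPMPC is polynomially solvable on a class exactly when its graphs have polynomially many perfect matchings. The proof also gives no efficient method for finding a switchboard, which is why Corollary 1 uses a non-uniform hypothesis. Finally, our reduction uses unrestricted conflict sets, and the corresponding question for restricted conflict graphs is not addressed here.
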